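\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\vect}{\operatorname{vec}}
\newcommand{\vech}{\operatorname{vech}}
\newcommand{\chol}{\operatorname{chol}}
\newcommand{\win}[1]{\big[\!\big[#1\big]\!\big]}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\textbf{On Local Linear Estimation of Time-Varying VAR Models:\\
A Short Proof of Uniform Consistency and Joint Normality}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Inference on a vector autoregression (VAR) with smoothly changing parameters rests on a theorem of Yan, Gao and Peng (2021). It gives a uniform rate for the local linear estimator of the coefficients, and a joint central limit theorem for the coefficients and the innovation covariance matrix. This paper gives a short, self-contained proof under the same conditions. The sample second moments are obtained from the Lyapunov equation that they nearly solve. The effect of using residuals is removed by holding the estimation error fixed on short blocks. No Beveridge--Nelson decomposition, covering argument or expansion of double sums is needed, and the only probabilistic result quoted is the martingale central limit theorem.

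\medskip
\noindent\textbf{Keywords}: Local Linear Estimation; Lyapunov Equation; Martingale Differences

\smallskip
\noindent\textbf{JEL Classification}: C14, C32
\end{abstract}

\section{Introduction}\label{Sec1}

Vector autoregressive (VAR) models with drifting parameters are a common tool for studying how the transmission of economic shocks changes over time \citep[e.g.,][]{primiceri}. A structural impulse response depends on both the coefficients and the innovation covariance matrix, so its confidence interval requires the joint distribution of their estimators. For deterministic smooth drift, this is supplied by Theorem 2.1 of \citet{ygp21}, YGP hereafter. The theorem allows martingale difference innovations with slightly more than four moments, and it assumes neither stationarity nor mixing.

The proof in YGP is long, for three reasons. To control the sample second moments, it approximates the process by a time-varying moving average and invokes a uniform convergence theorem of \citet{ygp20}, which is built on a time-varying Beveridge--Nelson decomposition. To control the score, it covers the time interval by a fine grid, truncates and recentres the summands, and applies Freedman's inequality. To replace residuals by innovations, it substitutes the estimator into a cross product, expands the regressors as infinite moving averages, and bounds the resulting multiple sums case by case.

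Meanwhile, related results have been obtained under other dependence conditions. In the tradition of local stationarity \citep{dahlhaus96}, \citet{zw12} and \citet{krw22} treat processes driven by independent and identically distributed (i.i.d.) innovations. \citet{gpwy24} do so for multivariate models, using a quasi-likelihood estimator and three times differentiable parameters. \citet{mt26} derive uniform rates for kernel averages under strong mixing. These results do not cover the setting of YGP, and we know of no earlier proof in that setting which avoids the three steps above.

Our contribution is to replace each step by a short argument. First, squaring the VAR recursion shows that the sample second moment matrix over any short interval nearly solves the Lyapunov equation of its limit. Its maximal deviation $\Delta$ therefore obeys $\Delta\le o(1)\Delta+o_P(1)$, which is the required uniform law of large numbers. Second, a single exponential bound, taken over all intervals of the sample, handles both the martingale term of that equation and the score. The kernel enters only afterwards, through summation by parts. Third, the estimation error is small and moves very little from one date to the next. It can thus be held fixed on blocks of length $\log^2T$, and its dependence on the innovations never has to be examined.

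The individual devices are known. Deriving a Lyapunov equation for sample moments is classical when the coefficients are constant \citep[Chapter 5]{anderson}. The closest argument to our first step is that of \citet{sr19}, who absorb the martingale term into the sample second moment matrix for time-invariant systems with i.i.d.\ sub-Gaussian noise. Our exponential bound is a simple form of the supermartingale method of \citet{freedman} with one-sided truncation; see \citet{fgl12} for sharp versions. Summation by parts is standard for kernel weights \citep[e.g.,][]{wz07}. The blocking step is an elementary stochastic equicontinuity argument \citep[cf.][]{andrews}, and its conclusion parallels that of \citet{fy98} for variance functions. What is offered here is the combination, which proves the whole theorem from four short lemmas.

Section \ref{Sec2} states the model and the theorem, and Section \ref{Sec3} concludes. Appendix A proves the theorem. Appendix B states and proves the four lemmas. No result of \citet{ygp20,ygp21} is used.

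We close this section with some notation. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\otimes$, $\vect$ and $\vech$ have their usual meanings. We write $g^{(j)}$ for the $j$th derivative of $g$, and $E_{t-1}$ for $E[\,\cdot\mid\mathcal F_{t-1}]$. For a kernel $K$, let $\tilde c_k=\int u^kK(u)\,du$ and $\tilde v_k=\int u^kK^2(u)\,du$. The letter $M$ denotes constants that may change from line to line but do not depend on $t$, $T$ or $\tau$. All limits are taken as $T\to\infty$.

\section{The Time-Varying VAR($p$) Model}\label{Sec2}

Let $\tau_t=t/T$. The $d$-dimensional observations $\bm x_{-p+1},\ldots,\bm x_T$ follow
\begin{equation}\label{model}
\bm x_t=\bm A(\tau_t)\bm z_{t-1}+\bm\eta_t,\qquad \bm\eta_t=\bm\omega(\tau_t)\bm\epsilon_t,
\end{equation}
where $\bm z_{t-1}=[1,\bm x_{t-1}^\top,\ldots,\bm x_{t-p}^\top]^\top$ and $\bm A(\tau)=[\bm a(\tau),\bm A_1(\tau),\ldots,\bm A_p(\tau)]$. As in YGP, the equation holds for all $t\le T$, and $\bm x_t$ is its causal solution \eqref{MA}. Assumptions \ref{A1}--\ref{A3} are theirs.

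\begin{assumption}\label{A1}
For every $\tau\in[0,1]$, the polynomial $\det(\bm I_d-\sum_{j=1}^p\bm A_j(\tau)w^j)$ has no zero in $|w|\le1$, and $\bm\Omega(\tau)=\bm\omega(\tau)\bm\omega(\tau)^\top$ is positive definite. The functions $\bm A$ and $\bm\omega$ are twice continuously differentiable on $[0,1]$ and constant on $(-\infty,0]$.
\end{assumption}

\begin{assumption}\label{A2}
With $\mathcal F_t=\sigma(\bm\epsilon_s:s\le t)$, we have $E_{t-1}\bm\epsilon_t=\bm0$ and $E_{t-1}[\bm\epsilon_t\bm\epsilon_t^\top]=\bm I_d$ almost surely (a.s.). Moreover, $\sup_tE\|\bm\epsilon_t\|^\delta<\infty$ for some $\delta>4$.
\end{assumption}

\subsection{Estimation}\label{Sec21}

The estimators depend on a kernel $K$ and a bandwidth $h$.

\begin{assumption}\label{A3}
$K$ is a symmetric probability density that vanishes outside $[-1,1]$ and is Lipschitz on $[-1,1]$. Also, $h\to0$ and $Th\to\infty$.
\end{assumption}

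The kernel may jump at $\pm1$. Throughout, we abbreviate
\[
n=Th,\qquad \lambda=\Big(\frac{\log T}{n}\Big)^{1/2},\qquad u_t=\frac{\tau_t-\tau}{h},\qquad K_t=K(u_t),\qquad \bm z_{t-1}^*=\begin{bmatrix}\bm z_{t-1}\\ u_t\bm z_{t-1}\end{bmatrix},
\]
and $\sum_t$ runs over $1\le t\le T$. Let
\[
\bm S(\tau)=\frac1n\sum_tK_t\bm z_{t-1}^*\bm z_{t-1}^{*\top},\qquad
\bm R(\tau)=\frac1n\sum_tK_t\bm x_t\bm z_{t-1}^{*\top},\qquad
\bm\Pi(\tau)=\bm R(\tau)\bm S(\tau)^{-1}.
\]
The local linear estimator $\widehat{\bm A}(\tau)$ consists of the first $dp+1$ columns of $\bm\Pi(\tau)$. With $\widehat{\bm\eta}_t=\bm x_t-\widehat{\bm A}(\tau_t)\bm z_{t-1}$ and $P_k=n^{-1}\sum_tu_t^kK_t$, the covariance estimator is
\begin{equation}\label{Omhat}
\widehat{\bm\Omega}(\tau)=\frac1n\sum_tK_t\,\frac{P_2-u_tP_1}{P_0P_2-P_1^2}\,\widehat{\bm\eta}_t\widehat{\bm\eta}_t^\top .
\end{equation}
These are the estimators (2.5) of YGP in matrix form. Let $\bm\theta(\tau)$ stack $\vect\bm A(\tau)$ and $\vech\bm\Omega(\tau)$, and define $\widehat{\bm\theta}(\tau)$ likewise.

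The asymptotic covariance matrix $\bm V(\tau)$ and its estimator $\widehat{\bm V}(\tau)$ are also those of YGP, and are recalled in Appendix \ref{AppA1}. Two conventions are tacit in their statement, and we keep both. The limits that define $\bm V(\tau)$ are taken to exist, and $\bm V(\tau)$ is taken to be nonsingular wherever $\widehat{\bm V}^{-1/2}(\tau)$ appears. Without the latter, the studentized statistic may be undefined (Remark \ref{RemA}).

\begin{theorem}[YGP, Theorem 2.1]\label{Thm}
Let Assumptions \ref{A1}--\ref{A3} hold, let $\kappa:=\sup_{t\ge1}E_{t-1}\|\bm\epsilon_t\|^4$ be finite a.s., and let $T^{1-4/\delta}h/\log T\to\infty$.
\begin{enumerate}
\item We have $\sup_{\tau\in[0,1]}\|\widehat{\bm A}(\tau)-\bm A(\tau)\|=O_P\big(h^2+\sqrt{\log T/(Th)}\,\big)$.
\item Assume also that the third and fourth moments of $\bm\epsilon_t$ given $\mathcal F_{t-1}$ equal the unconditional ones a.s., and that $Th^5\to\alpha\in[0,\infty)$. Then, for each $\tau\in(0,1)$,
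\[
\sqrt{Th}\,\Big(\widehat{\bm\theta}(\tau)-\bm\theta(\tau)-\tfrac12h^2\tilde c_2\bm\theta^{(2)}(\tau)\Big)\to_DN(\bm0,\bm V(\tau))
\quad\text{and}\quad \widehat{\bm V}(\tau)\to_P\bm V(\tau).
\]
Consequently,
\[
\sqrt{Th}\,\widehat{\bm V}^{-1/2}(\tau)\Big(\widehat{\bm\theta}(\tau)-\bm\theta(\tau)-\tfrac12h^2\tilde c_2\bm\theta^{(2)}(\tau)\Big)\to_DN(\bm0,\bm I).
\]
\end{enumerate}
\end{theorem}

The supremum in the first part includes the boundary. The bound $\kappa$ may be random, and Remark \ref{RemB} shows that it can be dispensed with. In the second part, the third and fourth moments need not vary smoothly with $t$.

\subsection{On Impulse Responses}\label{Sec22}

Let $\bm\Phi(\tau)$ be the companion matrix of the model and $\bm J=[\bm I_d,\bm0]$; see Appendix \ref{AppA1}. The impulse response at horizon $j$ is $\bm B_j=\bm J\bm\Phi^j\bm J^\top\bm\omega$. Write $\chol$ for the lower triangular Cholesky factor. Short-run restrictions set $\bm\omega=\chol(\bm\Omega)$. Long-run restrictions set $\bm\omega=\bm\Psi^{-1}\chol(\bm\Psi\bm\Omega\bm\Psi^\top)$, where $\bm\Psi=(\bm I_d-\sum_{i=1}^p\bm A_i)^{-1}$. In both cases $\vect\bm B_j=\bm b_j(\bm\theta)$ for a smooth map $\bm b_j$, and the delta method applies as in Theorem 2.2 of YGP, where the Jacobians are written out.

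\begin{corollary}\label{Cor}
Let $\bm C_j$ be the Jacobian of $\bm b_j$ at $\bm\theta(\tau)$. Under the conditions of Theorem \ref{Thm}.2, for each fixed $j\ge0$,
\[
\sqrt{Th}\,\Big(\bm b_j(\widehat{\bm\theta}(\tau))-\bm b_j(\bm\theta(\tau))-\tfrac12h^2\tilde c_2\bm C_j\bm\theta^{(2)}(\tau)\Big)\to_DN\big(\bm0,\bm C_j\bm V(\tau)\bm C_j^\top\big).
\]
\end{corollary}

\section{Conclusions and Discussion}\label{Sec3}

We have derived the estimation theorem of YGP directly from the VAR recursion. The proof also shows what the rate conditions do. The bandwidth condition says that $T^{2/\delta}\lambda\to0$, so that no term of the score is large enough to be truncated. The strict inequality $\delta>4$ makes the one-period change in the estimator, of order $n^{2/\delta-1}$, smaller than its sampling error by a power of $n$. The lag selection criterion and the stability test of YGP are separate results, and we have not treated them.

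\section*{Appendix A}
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\counterwithout{equation}{section}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\theremark}{A.\arabic{remark}}

Appendix \ref{AppA1} collects definitions and three elementary facts. Appendix \ref{AppA2} proves the results of Section \ref{Sec2}.

\section{Notations and Mathematical Symbols}\label{AppA1}

Let $\bm J=[\bm I_d,\bm0_{d\times d(p-1)}]$. The $dp\times dp$ companion matrix $\bm\Phi(\tau)$ has first $d$ rows $[\bm A_1(\tau),\ldots,\bm A_p(\tau)]$ and remaining rows $[\bm I_{d(p-1)},\bm0]$. Model \eqref{model} then reads
\begin{equation}\label{state}
\bm z_t=\bm F(\tau_t)\bm z_{t-1}+\bm G\bm\eta_t,\qquad
\bm F(\tau)=\begin{bmatrix}1&\bm0\\ \bm J^\top\bm a(\tau)&\bm\Phi(\tau)\end{bmatrix},\qquad
\bm G=\begin{bmatrix}\bm0\\ \bm J^\top\end{bmatrix}.
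\end{equation}
The VAR with parameters fixed at $\tau$ is $\widetilde{\bm x}_t=\sum_{j\ge0}\bm J\bm\Phi(\tau)^j\bm J^\top(\bm a(\tau)+\bm\omega(\tau)\bm\epsilon_{t-j})$. Form $\widetilde{\bm z}_t$ from it as $\bm z_t$ is formed from $\bm x_t$, and put $\bm\Sigma(\tau)=E[\widetilde{\bm z}_t\widetilde{\bm z}_t^\top]$. This matrix does not depend on $t$, because $\bm\epsilon_t$ is white noise.

With $\bm q_t=\vech(\bm\eta_t\bm\eta_t^\top)$, the symmetric matrix $\bm V(\tau)$ has blocks
\begin{align*}
\bm V_{1,1}&=\tilde v_0\,\bm\Sigma(\tau)^{-1}\otimes\bm\Omega(\tau),\\
\bm V_{2,1}&=\lim\frac1n\sum_tK_t^2\,E\big[\bm q_t(\bm z_{t-1}\otimes\bm\eta_t)^\top\big]\big(\bm\Sigma(\tau)^{-1}\otimes\bm I_d\big),\\
\bm V_{2,2}&=\lim\frac1n\sum_tK_t^2\,E\big[\bm q_t\bm q_t^\top\big]-\tilde v_0\vech\bm\Omega(\tau)\,(\vech\bm\Omega(\tau))^\top .
\end{align*}
To obtain $\widehat{\bm V}(\tau)$, delete the limits and expectations, and replace $\bm\eta_t$, $\bm\Omega(\tau)$ and $\bm\Sigma(\tau)$ by $\widehat{\bm\eta}_t$, $\widehat{\bm\Omega}(\tau)$ and $\widehat{\bm\Sigma}(\tau)=\sum_tK_t\bm z_{t-1}\bm z_{t-1}^\top/\sum_tK_t$.

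The window $W(\tau)=\{1\le t\le T:|u_t|\le1\}$ has at most $2n+1$ points. Let $U_\tau=[-1,1]\cap[-\tau/h,(1-\tau)/h]$. We call $g$ a \emph{weight} if it is Lipschitz on $[-1,1]$ and zero elsewhere. Examples are $u^kK(u)$ and $K^2(u)$. A weight has finite total variation on $\mathbb R$, so its Riemann sums satisfy
\begin{equation}\label{riemann}
\frac1n\sum_tg(u_t)=\int_{U_\tau}g(u)\,du+O(n^{-1})\quad\text{uniformly in }\tau\in[0,1].
\end{equation}
Bounding a maximum by a sum shows that
\begin{equation}\label{max}
\max_{i\le m}E|y_i|^{\delta/2}\le M\quad\text{implies}\quad\max_{i\le m}|y_i|=O_P(m^{2/\delta}).
\end{equation}
Finally, $T^{1-4/\delta}h/\log T\to\infty$ gives $n\ge T^{4/\delta}$ for large $T$, and
\begin{equation}\label{band}
T^{2/\delta}\lambda\to0,\qquad \log T=O(\log n).
\end{equation}

\section{Proofs of the Main Results}\label{AppA2}

\begin{proof}[Proof of Theorem \ref{Thm}]
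(1). By Lemma \ref{L3}, uniformly in $\tau\in[0,1]$,
\begin{equation}\label{Slimit}
\bm S(\tau)=\int_{U_\tau}\begin{bmatrix}1&u\\u&u^2\end{bmatrix}K(u)\,du\ \otimes\ \bm\Sigma(\tau)+o_P(1).
\end{equation}
For $h\le1/2$, the set $U_\tau$ contains $[0,1]$ or $[-1,0]$, and the integral over either half is a fixed positive definite matrix. With Lemma \ref{L1}.2, this shows that all $\bm S(\tau)$ are invertible with probability tending to one, and that $\sup_\tau\|\bm S(\tau)^{-1}\|=O_P(1)$.

Put $\bm r_t=\bm A(\tau_t)-\bm A(\tau)-hu_t\bm A^{(1)}(\tau)$. Substituting \eqref{model} into $\bm R(\tau)$ gives
\begin{equation}\label{error}
\bm\Pi(\tau)-[\bm A(\tau),h\bm A^{(1)}(\tau)]
=\Big(\frac1n\sum_tK_t\bm r_t\bm z_{t-1}\bm z_{t-1}^{*\top}+\frac1n\sum_tK_t\bm\eta_t\bm z_{t-1}^{*\top}\Big)\bm S(\tau)^{-1}.
\end{equation}
The first average has norm at most $Mh^2n^{-1}\sum_tK_t\|\bm z_{t-1}\|^2$. By Lemma \ref{L3}, the two averages are therefore $O_P(h^2)$ and $O_P(\lambda)$ uniformly in $\tau$. This proves the first part, and also that $\sup_\tau\|\bm\Pi(\tau)\|=O_P(1)$.

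\medskip
\noindent(2). Fix $\tau\in(0,1)$ and omit it from $\bm A$, $\bm\Omega$, $\bm\Sigma$, $\bm V$, $W$ and the estimators. For large $T$ we have $U_\tau=[-1,1]$. Since $Th^5$ is bounded, $h^2=O(n^{-1/2})$.

\medskip
\noindent\emph{Step 1: the coefficients.} Uniformly in $t\in W$, we have $\bm r_t=\frac12h^2u_t^2\bm A^{(2)}+o(h^2)$. By Lemma \ref{L3}, the first average in \eqref{error} is $\frac12h^2\bm A^{(2)}[\tilde c_2\bm\Sigma,\bm0]+o_P(h^2)$. The second is $O_P(n^{-1/2})$, as its terms are orthogonal and bounded in $L^2$. By \eqref{Slimit}, $\bm S(\tau)\to_P\operatorname{diag}(\bm\Sigma,\tilde c_2\bm\Sigma)$. Hence
\begin{equation}\label{expA}
\widehat{\bm A}-\bm A-\tfrac12h^2\tilde c_2\bm A^{(2)}=\frac1n\sum_tK_t\bm\eta_t\bm z_{t-1}^\top\bm\Sigma^{-1}+o_P(n^{-1/2}).
\end{equation}

\noindent\emph{Step 2: the covariance matrix.} Let $\bm D_t=\widehat{\bm A}(\tau_t)-\bm A(\tau_t)$, so that $\widehat{\bm\eta}_t=\bm\eta_t-\bm D_t\bm z_{t-1}$. We claim that
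\begin{equation}\label{slow}
\max_{t\in W}\|\bm D_t\|=O_P(\lambda),\qquad \max_{t,t+1\in W}\|\bm D_{t+1}-\bm D_t\|=O_P(n^{2/\delta-1}).
\end{equation}
The first bound follows from part (1). For the second, write $\bm S_t$, $\bm R_t$ and $\bm\Pi_t$ for the values of $\bm S$, $\bm R$ and $\bm\Pi$ at $\tau_t$. Each entry of $\bm S_t$ or $\bm R_t$ has the form $n^{-1}\sum_sg((s-t)/n)\,y_s$, where $g$ is a weight and $y_s$ is a product of two coordinates of $(\bm x_s,\bm z_{s-1})$. For $t\in W$, only indices with $|s-T\tau|\le2n$ contribute. When $t$ increases by one within $W$, the entry thus changes by at most
\[
\frac1n\max_{|s-T\tau|\le2n}|y_s|\,\sum_{k\in\mathbb Z}\Big|g\Big(\frac kn\Big)-g\Big(\frac{k-1}n\Big)\Big|=O_P(n^{2/\delta-1}),
\]
by \eqref{max} and the finite variation of $g$. The claim now follows from the identity
\[
\bm\Pi_{t+1}-\bm\Pi_t=\big[(\bm R_{t+1}-\bm R_t)-\bm\Pi_t(\bm S_{t+1}-\bm S_t)\big]\bm S_{t+1}^{-1},
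\]
the uniform bounds on $\bm\Pi$ and $\bm S^{-1}$, and $\|\bm A(\tau_{t+1})-\bm A(\tau_t)\|\le M/T$.

By \eqref{slow} and Lemma \ref{L4}, the cross term $n^{-1}\sum_tK_t\bm D_t\bm z_{t-1}\bm\eta_t^\top$ is $o_P(n^{-1/2})$. The quadratic term satisfies $n^{-1}\sum_tK_t\|\bm D_t\bm z_{t-1}\|^2=O_P(\lambda^2)$, which is $o_P(n^{-1/2})$ by \eqref{band}. By \eqref{riemann}, the ratio in \eqref{Omhat} is $1+O(n^{-1})$ uniformly on $W$. Therefore $\widehat{\bm\Omega}=n^{-1}\sum_tK_t\bm\eta_t\bm\eta_t^\top+o_P(n^{-1/2})$. A Taylor expansion of $\bm\Omega(\tau_t)$ and \eqref{riemann} turn this into
\begin{equation}\label{expO}
\widehat{\bm\Omega}-\bm\Omega-\tfrac12h^2\tilde c_2\bm\Omega^{(2)}=\frac1n\sum_tK_t\big(\bm\eta_t\bm\eta_t^\top-\bm\Omega(\tau_t)\big)+o_P(n^{-1/2}).
\end{equation}

\noindent\emph{Step 3: normality.} By \eqref{expA} and \eqref{expO},
\[
\sqrt n\,\big(\widehat{\bm\theta}-\bm\theta-\tfrac12h^2\tilde c_2\bm\theta^{(2)}\big)=\frac1{\sqrt n}\sum_tK_t\bm\zeta_t+o_P(1),\qquad
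\bm\zeta_t=\begin{bmatrix}(\bm\Sigma^{-1}\bm z_{t-1})\otimes\bm\eta_t\\ \bm q_t-\vech\bm\Omega(\tau_t)\end{bmatrix}.
\]
The $\bm\zeta_t$ are martingale differences, and $\sum_tE\|n^{-1/2}K_t\bm\zeta_t\|^{\delta/2}=O(n^{1-\delta/4})\to0$. By the martingale central limit theorem stated in Appendix \ref{AppB1}, it suffices to show that $n^{-1}\sum_tK_t^2E_{t-1}[\bm\zeta_t\bm\zeta_t^\top]\to_P\bm V$.

The $(1,1)$ block of $E_{t-1}[\bm\zeta_t\bm\zeta_t^\top]$ is $(\bm\Sigma^{-1}\bm z_{t-1}\bm z_{t-1}^\top\bm\Sigma^{-1})\otimes\bm\Omega(\tau_t)$. Since $\bm\Omega(\tau_t)=\bm\Omega+O(h)$ on $W$, Lemma \ref{L3} with $g=K^2$ gives the limit $\bm V_{1,1}$. The $(2,1)$ and $(2,2)$ blocks are
\[
E_{t-1}\big[\bm q_t(\bm z_{t-1}\otimes\bm\eta_t)^\top\big](\bm\Sigma^{-1}\otimes\bm I_d)
\quad\text{and}\quad
E_{t-1}[\bm q_t\bm q_t^\top]-\vech\bm\Omega(\tau_t)\,(\vech\bm\Omega(\tau_t))^\top .
\]
Let $f_t$ be any fixed entry of $\bm q_t(\bm z_{t-1}\otimes\bm\eta_t)^\top$ or $\bm q_t\bm q_t^\top$. The condition on third and fourth moments gives $E_{t-1}f_t=\bm c_t^\top\bm z_{t-1}$ with bounded nonrandom $\bm c_t$ (the first coordinate of $\bm z_{t-1}$ is $1$). The covariance bound in Lemma \ref{L1}.1 then yields
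\begin{equation}\label{cond}
E\Big|\frac1n\sum_tK_t^2(E_{t-1}f_t-Ef_t)\Big|^2\le\frac M{n^2}\sum_{s,t\in W}\rho^{|t-s|}\to0 .
\end{equation}
So the averages of these two blocks converge to $\bm V_{2,1}$ and $\bm V_{2,2}$, by the definition of those matrices.

\medskip
\noindent\emph{Step 4: studentization.} We have $\widehat{\bm\Sigma}\to_P\bm\Sigma$ by Lemma \ref{L3}, and $\widehat{\bm\Omega}\to_P\bm\Omega$ by Step 3. Let $\widehat f_t$ be $f_t$ with $\widehat{\bm\eta}_t$ in place of $\bm\eta_t$. Since $f_t$ is a product of four coordinates of $(\bm\eta_t,\bm z_{t-1})$, on the event $\max_{t\in W}\|\bm D_t\|\le1$ we have
\[
\frac1n\sum_tK_t^2|\widehat f_t-f_t|\le\max_{t\in W}\|\bm D_t\|\cdot\frac Mn\sum_{t\in W}(\|\bm\eta_t\|+\|\bm z_{t-1}\|)^4=o_P(1).
\]
Also $E|f_t|^{\delta/4}\le M$. Split $f_t$ according to whether $|f_t|\le n^{1/4}$. Orthogonality for the bounded part and the moment bound for the other part give
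\[
E\Big|\frac1n\sum_tK_t^2(f_t-E_{t-1}f_t)\Big|\le M\big(n^{-1/4}+n^{-(\delta-4)/16}\big)\to0 .
\]
Together with \eqref{cond}, these bounds show that $n^{-1}\sum_tK_t^2(\widehat f_t-Ef_t)\to_P0$. Hence $\widehat{\bm V}\to_P\bm V$, and the last assertion follows from Slutsky's lemma.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
The Cholesky factor is a smooth function of a positive definite matrix, and $\bm I_d-\sum_i\bm A_i(\tau)$ is invertible by Assumption \ref{A1}. So $\bm b_j$ is smooth near $\bm\theta$. As $\widehat{\bm\theta}-\bm\theta=O_P(n^{-1/2})$, we get $\bm b_j(\widehat{\bm\theta})-\bm b_j(\bm\theta)=\bm C_j(\widehat{\bm\theta}-\bm\theta)+o_P(n^{-1/2})$. Now apply Theorem \ref{Thm}.2.
\end{proof}

\begin{remark}\label{RemA}
Nonsingularity of $\bm V(\tau)$ cannot be omitted from the studentized statement. Take $d=p=1$, $\bm A\equiv[0,1/2]$, $\Omega(s)=1+(s-\tau)^2$, independent symmetric signs $\epsilon_t=\pm1$, the Epanechnikov kernel and $h=T^{-1/5}$. All other conditions hold, $V_{2,2}=0$, and $n^{-1/2}=h^2$. Here $\bm z_t$ is bounded, so uniformly on $W$,
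\[
\widehat\eta_t^{\,4}=\Omega(\tau_t)^2-4\,\Omega(\tau_t)\bm D_t\bm z_{t-1}\eta_t+O_P(\lambda^2).
\]
Lemma \ref{L4} and \eqref{riemann} give $n^{-1}\sum_tK_t^2\widehat\eta_t^{\,4}=\tilde v_0+2h^2\tilde v_2+o_P(h^2)$, while \eqref{expO} gives $\widehat\Omega=1+h^2\tilde c_2+o_P(h^2)$. Thus
\[
h^{-2}\widehat V_{2,2}\to_P2(\tilde v_2-\tilde v_0\tilde c_2)=2\big(\tfrac3{35}-\tfrac3{25}\big)<0,
\]
and $\widehat{\bm V}^{-1/2}$ is undefined with probability tending to one.
\end{remark}

\section*{Appendix B}
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{remark}{0}
\renewcommand{\thesection}{B.\arabic{section}}
\renewcommand{\theequation}{B.\arabic{equation}}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\renewcommand{\theremark}{B.\arabic{remark}}

The lemmas are stated in Appendix \ref{AppB1} and proved in Appendix \ref{AppB2}. The conditions of Theorem \ref{Thm}.1 are in force throughout, $T$ is large, and martingale differences refer to the filtration $\{\mathcal F_t\}$.

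\section{Preliminary Lemmas}\label{AppB1}

We quote the martingale central limit theorem in the following form \citep[Corollary 3.1, with the Cram\'er--Wold device]{hh80}. Let $\bm y_{T,t}$, $1\le t\le T$, be vector martingale differences. Suppose that $\sum_tE_{t-1}[\bm y_{T,t}\bm y_{T,t}^\top]\to_P\bm V$ for a nonrandom $\bm V$, and that $\sum_tE\|\bm y_{T,t}\|^r\to0$ for some $r>2$. Then $\sum_t\bm y_{T,t}\to_DN(\bm0,\bm V)$.

The first lemma records standard consequences of stability \citep[cf.][]{dp09}.

\begin{lemma}\label{L1}
\leavevmode
\begin{enumerate}
\item There is $\rho\in(0,1)$ such that $E\|\bm z_t\|^\delta\le M$ and $\|\operatorname{Cov}(\bm z_s,\bm z_t)\|\le M\rho^{|t-s|}$ for all $s,t\le T$.
\item On $[0,1]$, $\bm\Sigma$ is continuous and positive definite, and $\bm\Sigma=\bm F\bm\Sigma\bm F^\top+\bm G\bm\Omega\bm G^\top$.
\item If the top left entry $H_{11}$ of $\bm H$ is zero, then $\|\bm H\|\le M\|\bm H-\bm F(\tau)\bm H\bm F(\tau)^\top\|$ for all $\tau\in[0,1]$.
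\end{enumerate}
\end{lemma}

\begin{lemma}\label{L2}
Let $\xi_1,\ldots,\xi_T$ be real martingale differences with $E|\xi_t|^{\delta/2}\le M$. With probability tending to one, every interval $I\subset\{1,\ldots,T\}$ satisfies
\[
\Big|\sum_{t\in I}\xi_t\Big|\le\lambda\Big(3n+\sum_{t\in I}E_{t-1}\xi_t^2\Big).
\]
\end{lemma}

\begin{lemma}\label{L3}
For every weight $g$, uniformly in $\tau\in[0,1]$,
\[
\frac1n\sum_tg(u_t)\bm z_{t-1}\bm z_{t-1}^\top=\bm\Sigma(\tau)\int_{U_\tau}g(u)\,du+o_P(1),\qquad
\frac1n\sum_tg(u_t)\bm\eta_t\bm z_{t-1}^\top=O_P(\lambda).
\]
\end{lemma}

\begin{lemma}\label{L4}
Let $W$ be a nonrandom interval of $O(n)$ integers, and let $\bm\xi_t$ be matrix martingale differences with $E\|\bm\xi_t\|^2\le M$. Let $\bm D_t$ be any conformable random matrices, adapted or not, that satisfy \eqref{slow}. Then $\sum_{t\in W}\bm D_t\bm\xi_t=o_P(\sqrt n)$.
\end{lemma}

\section{Proofs of the Preliminary Lemmas}\label{AppB2}

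\begin{proof}[Proof of Lemma \ref{L1}]
(1). By Assumption \ref{A1} and compactness, the eigenvalues of all $\bm\Phi(\tau)$ lie in an open disc $|w|<r$ with $r<1$. The formula $\bm\Phi^j=(2\pi i)^{-1}\oint_{|w|=r}w^j(w\bm I-\bm\Phi)^{-1}dw$ gives $\sup_\tau\|\bm\Phi(\tau)^j\|\le Mr^j$. Fix $m$ with $\sup_\tau\|\bm\Phi(\tau)^m\|\le1/4$, and put $\bm\Phi_{t,j}=\bm\Phi(\tau_t)\cdots\bm\Phi(\tau_{t-j+1})$ with $\bm\Phi_{t,0}=\bm I$. Since $\bm\Phi$ is Lipschitz, $\bm\Phi_{t,m}=\bm\Phi(\tau_t)^m+O(1/T)$ uniformly in $t$, so $\|\bm\Phi_{t,m}\|\le1/2$. Hence $\|\bm\Phi_{t,j}\|\le M\rho^j$ with $\rho=2^{-1/m}$. The causal solution of \eqref{model} is
\begin{equation}\label{MA}
\bm x_t=\sum_{j\ge0}\bm J\bm\Phi_{t,j}\bm J^\top\big(\bm a(\tau_{t-j})+\bm\eta_{t-j}\big).
\end{equation}
Minkowski's inequality gives the moment bound, and orthogonality of the $\bm\eta_t$ gives the covariance bound.

(2). The series for $\widetilde{\bm x}_t$ converges in $L^2$ uniformly in $\tau$, so $\bm\Sigma$ is continuous. The equation follows on taking second moments in $\widetilde{\bm z}_t=\bm F\widetilde{\bm z}_{t-1}+\bm G\bm\omega\bm\epsilon_t$. Now consider $c_0+\sum_{j=1}^p\bm c_j^\top\widetilde{\bm x}_{t-j}$ with coefficients not all zero. Either it is a nonzero constant, or there is a least $j\ge1$ with $\bm c_j\ne\bm0$. In the latter case its variance given $\mathcal F_{t-j-1}$ is $\bm c_j^\top\bm\Omega\bm c_j>0$. In both cases its second moment is positive.

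(3). As $j\to\infty$, the first column of $\bm F(\tau)^j$ converges to some vector $\bm v$, and the other columns tend to zero. If $\bm H=\bm F\bm H\bm F^\top$ and $H_{11}=0$, it follows that $\bm H=\lim_j\bm F^j\bm H(\bm F^j)^\top=H_{11}\bm v\bm v^\top=\bm0$. The continuous function $\|\bm H-\bm F(\tau)\bm H\bm F(\tau)^\top\|$ therefore has a positive minimum on the compact set $\{(\tau,\bm H):\tau\in[0,1],\ \|\bm H\|=1,\ H_{11}=0\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Put $v_t=E_{t-1}\xi_t^2$. Since $e^{\min(x,1)}\le1+x+x^2$ for all real $x$,
\[
E_{t-1}\exp\{\min(\lambda\xi_t,1)-\lambda^2v_t\}\le(1+\lambda^2v_t)e^{-\lambda^2v_t}\le1 .
\]
By iterated conditioning and Markov's inequality, each interval $I$ satisfies
\[
\sum_{t\in I}\big(\min(\lambda\xi_t,1)-\lambda^2v_t\big)\le3\log T=3n\lambda^2
\]
except with probability at most $T^{-3}$. There are at most $T^2$ intervals. By \eqref{max} and \eqref{band}, $\max_t|\lambda\xi_t|\le1$ with probability tending to one, and then $\min(\lambda\xi_t,1)=\lambda\xi_t$ for all $t$. Divide by $\lambda$, and repeat the argument for $-\xi_t$.
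\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
For an array $\bm y_t$, which may depend on $\tau$, define
\[
\win{\bm y_t}=\sup_{\tau\in[0,1]}\ \max_{I}\Big\|\frac1n\sum_{t\in I}\bm y_t\Big\|,
\]
where $I$ runs over the subintervals of $W(\tau)$. Summation by parts gives $\sup_\tau\|n^{-1}\sum_tg(u_t)\bm y_t\|\le M\win{\bm y_t}$. Put $\bm Y_t=\bm z_t\bm z_t^\top-\bm\Sigma(\tau)$ and $\Delta=\win{\bm Y_{t-1}}$, which is finite a.s. In view of \eqref{riemann}, it suffices to prove that $\Delta=o_P(1)$ and $\win{\bm\eta_t\bm z_{t-1}^\top}=O_P(\lambda)$.

Write $\bm F_t=\bm F(\tau_t)$. Squaring \eqref{state} gives
\begin{equation}\label{square}
\bm z_t\bm z_t^\top=\bm F_t\bm z_{t-1}\bm z_{t-1}^\top\bm F_t^\top+\bm G\bm\Omega(\tau_t)\bm G^\top+\bm\Xi_t,
\end{equation}
where
\[
\bm\Xi_t=\bm F_t\bm z_{t-1}\bm\eta_t^\top\bm G^\top+\bm G\bm\eta_t\bm z_{t-1}^\top\bm F_t^\top+\bm G\big(\bm\eta_t\bm\eta_t^\top-\bm\Omega(\tau_t)\big)\bm G^\top .
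\]
The entries of $\bm\eta_t\bm z_{t-1}^\top$ and $\bm\Xi_t$ are martingale differences, bounded in $L^{\delta/2}$ by Lemma \ref{L1}.1. Their conditional variances are at most $M\|\bm z_{t-1}\|^2$ and $M(\kappa+\|\bm z_{t-1}\|^2)$, respectively. Taking the trace of $\bm Y_{t-1}$ shows that $\win{\|\bm z_{t-1}\|^2}\le M(1+\Delta)$. By Lemma \ref{L2}, with probability tending to one,
\begin{equation}\label{self}
\win{\bm\eta_t\bm z_{t-1}^\top}\le M\lambda(1+\Delta),\qquad \win{\bm\Xi_t}\le M\lambda(1+\kappa+\Delta).
\end{equation}

Now subtract the equation of Lemma \ref{L1}.2 from \eqref{square}. For $t\in W(\tau)$ this gives
\[
\bm Y_{t-1}-\bm F(\tau)\bm Y_{t-1}\bm F(\tau)^\top=\bm\Xi_t+\bm N_t+\big(\bm z_{t-1}\bm z_{t-1}^\top-\bm z_t\bm z_t^\top\big),
\]
where $\bm N_t$ is the error from replacing $\bm F_t$ and $\bm\Omega(\tau_t)$ by $\bm F(\tau)$ and $\bm\Omega(\tau)$ in the first two terms on the right of \eqref{square}. Since $|\tau_t-\tau|\le h$ and $\|\bm z_{t-1}\|\ge1$, we have $\|\bm N_t\|\le Mh\|\bm z_{t-1}\|^2$. Sum over a subinterval $I$. The last term telescopes, and $\sum_{t\in I}\bm Y_{t-1}$ has top left entry zero. So Lemma \ref{L1}.3 and \eqref{self} yield
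\[
\Delta\le M(\lambda+h)(1+\kappa+\Delta)+\frac Mn\max_{0\le t\le T}\|\bm z_t\|^2
\]
with probability tending to one. The last term is $O_P(T^{2/\delta}/n)=o_P(1)$ by \eqref{max}, and $M(\lambda+h)\le1/2$ for large $T$. Moving the multiple of $\Delta$ to the left gives $\Delta=o_P(1)$. The first bound in \eqref{self} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
Let $\ell=\lceil\log^2T\rceil$. Cut $W$ into $O(n/\ell)$ consecutive blocks $B$ of length at most $\ell$. On each block, replace $\bm D_t$ by its first value. The triangle inequality gives
\[
\Big\|\sum_{t\in W}\bm D_t\bm\xi_t\Big\|\le\max_{t\in W}\|\bm D_t\|\sum_B\Big\|\sum_{t\in B}\bm\xi_t\Big\|
+\ell\max_{t,t+1\in W}\|\bm D_{t+1}-\bm D_t\|\sum_{t\in W}\|\bm\xi_t\| .
\]
By orthogonality, $E\|\sum_{t\in B}\bm\xi_t\|\le M\sqrt\ell$. The right side is therefore
\[
O_P\big(\lambda n\ell^{-1/2}+\ell n^{2/\delta}\big)=\sqrt n\;O_P\big((\log T)^{-1/2}+n^{2/\delta-1/2}\log^2T\big).
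\]
This is $o_P(\sqrt n)$, because $\delta>4$ and $\log T=O(\log n)$.
\end{proof}

\begin{remark}\label{RemB}
The condition $\kappa<\infty$ is used only to bound $\win{\bm\Xi_t}$, and quoting one more inequality removes it. For martingale differences and $r\ge2$, the inequalities of Doob and Burkholder \citep[Theorems 2.2 and 2.10]{hh80} give
\[
E\max_{k\le m}\Big|\sum_{t=1}^k\xi_t\Big|^r\le C_r\,m^{r/2}\max_{t\le m}E|\xi_t|^r .
\]
Apply this with $r=\delta/2$ on $O(T/n)$ consecutive blocks of length at most $\lceil n\rceil$, chosen so that every window meets at most three of them. Then \eqref{max} gives $\win{\bm\Xi_t}=O_P((T/n)^{2/\delta}n^{-1/2})=o_P(1)$, which can replace the second bound in \eqref{self}. Hence Theorem \ref{Thm}.1 holds without any bound on conditional fourth moments.
\end{remark}

\end{document}
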